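# INFORMATION-OPTIMAL POLYNOMIAL PILOTS FOR RANDOM SPARSE CHANNELS IN OFDM SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applebaum, Bajwa, Calderbank, Haupt and Nowak proposed placing OFDM pilots at the values of a polynomial modulo a prime. In their simulations such pilots performed as well as random ones. This paper proves an exact form of that observation for the optimal receiver. The channel has $L$ taps and a Poisson number of paths, with independent uniform integer delays and circularly symmetric gains having finite moments. There are $L^{1+o(1)}$ subcarriers and $M\le L^{1-\delta}$ pilots. We treat a family of quadratics, including $m+m^2$, when $M\ge L^{1/2+\delta}$, and all nondegenerate polynomials of fixed higher degree when $M\ge L^{3/4+\delta}$. At every fixed per-pilot signal-to-noise ratio, we determine the limiting mutual information between the channel and the received pilots. No design with $M$ tones and the same energy exceeds it. Away from phase transitions we also determine the minimum mean squared error, which equals that of random pilots.

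***Index Terms*—** Channel estimation, compressed sensing, deterministic pilots, mutual information, OFDM systems

## 1. INTRODUCTION

A pilot-assisted OFDM system spends tones and energy to learn its channel. The designer must decide where to put the pilots, and needs to know what error will result. For an unstructured channel of length $L$, the classical answer is $L$ equally spaced tones [2]. A sparse channel needs far fewer tones, provided they are drawn at random [3].

Applebaum et al. [1] replaced the random tones by the values of a polynomial. Their guarantee, based on coherence, requires a number of pilots at least quadratic in the sparsity. Their simulations showed much more: the error matched that of random pilots and hardly depended on the polynomial. They left open whether the choice of polynomial matters.

The main contribution of this paper is to answer this question at the level of fundamental limits, for sparse channels with random integer delays and circularly symmetric gains. For the polynomials and parameter ranges of Lemma 4.1, the mutual information and the minimum mean squared error (MMSE) are given by one scalar minimization, which does not involve the polynomial. The information is the largest that any design can collect. For example, suppose there are $S$ paths of equal power on average. Then $M$ polynomial pilots estimate the channel with vanishing error as soon as $M\log(1+\mathsf{SNR}/M)$ exceeds $S\log(L/M)$ by any fixed factor.

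Formulas of this kind were first predicted by the replica method [4], including for randomly sampled Fourier matrices [5]. They have been proved for i.i.d. Gaussian matrices, both at linear sparsity [6, 7] and in several sublinear regimes [8, 9, 10]. They are also known for rotationally invariant matrices at low signal-to-noise ratio [11]. Those proofs use the randomness of the matrix. For deterministic matrices, Gaussian-like behavior was observed in [12] and has been proved for convex estimators [13, 14]. Analyzing a known algorithm would not give our result: even for Gaussian matrices, message passing needs more measurements than the optimal estimator [15]. To our knowledge, the formula below has not been proved before for any deterministic matrix, or for random pilots.

The proof measures the information carried by one added path. Interpolation in the manner of [16, 17] then turns this into the total information. As in the analysis of Reed–Muller codes [18], monotonicity supplies bounds on influences at most parameter values. Two ingredients replace the randomness of the matrix. First, the values of a nonlinear polynomial have few repeated sums and differences, which makes the log-likelihood locally quadratic along any path that cannot yet be detected. Second, a phase-symmetry argument shows that this quadratic is centered at zero.

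## 2. SYSTEM MODEL

The channel $h\in\mathbb C^L$ is a sum of paths whose number is Poisson with mean $S$. Each path has a delay uniform on $\{0,\dots,L-1\}$ and a gain distributed as $Z/\sqrt S$, all independently. The variable $Z$ is circularly symmetric, has $\mathbb E|Z|^2=1$, and has finite moments of all orders. Rayleigh fading and equal-power paths are examples. The receiver observes

$$y=\Psi h+w,\qquad w\sim\mathcal{CN}(0,\mathsf{SNR}^{-1}I_M),$$

where $\Psi$ is an $M\times L$ matrix with columns $u_j$, and $\mathsf{SNR}$ is the ratio of training energy to noise variance. Every choice of at most $M$ pilot tones, with any power allocation, gives unit-norm columns. We write $G=\Psi^H\Psi$ and $\mathsf{mmse}=\mathbb E\|h-\mathbb E[h\mid y]\|^2$.

Logarithms are natural. Fix $\delta,\kappa,\gamma>0$, and let $L\to\infty$ with

$$L^{1/2}\le M\le L^{1-\delta},\qquad \Lambda=\log(L/M),\qquad M=\kappa S\Lambda,\qquad \mathsf{SNR}=\gamma S\Lambda. \tag{1}$$

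Thus $\Lambda$ is of order $\log L$, and the per-pilot signal-to-noise ratio is $\gamma/\kappa$.

## 3. BACKGROUND

We use the Gaussian Poincaré inequality, de Bruijn's identities, and the following facts.

*Poisson processes* [19]. If $\Xi$ is Poisson with intensity $m$, then

$$\mathbb E\sum_{\xi\in\Xi}\varphi(\Xi,\xi)=\int\mathbb E\,\varphi(\Xi+\delta_\xi,\xi)\,m(d\xi)\quad\text{(Mecke)},$$

and $\operatorname{Var}\varphi(\Xi)\le\int\mathbb E(\varphi(\Xi+\delta_\xi)-\varphi(\Xi))^2\,m(d\xi)$.

*Matrix Chernoff bound* [20]. Let $B$ be a sum of independent positive semidefinite $M\times M$ matrices of norm at most one. Then $\Pr(\|B\|\ge t)\le M2^{-t}$ for $t\ge6\|\mathbb EB\|$.

*The bounds of Weil and Bombieri* [21], after completion of sums. Let $N>R$ be prime and $M\le N$. A polynomial $Q$ of degree $R\ge2$ over $\mathbb F_N$ satisfies $|\sum_{m\le M}e^{2\pi iQ(m)/N}|\le C_R\sqrt N\log N$. An absolutely irreducible plane curve of degree between $2$ and $R$ has at most $C_R(M^2/N+\sqrt N\log^2N)$ points in $[1,M]^2$.

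## 4. DETERMINISTIC PILOT SELECTION

Let the number $N$ of subcarriers be prime, and let $Q(m)=a_1m+\dots+a_Rm^R$ with $a_R\not\equiv0$. The procedure of [1] uses the tones $p_m=Q(m)\bmod N$ for $1\le m\le M$, and gives a repeated tone power proportional to its multiplicity. This is statistically equivalent to taking

$$u_j=M^{-1/2}\big(e^{-2\pi ijp_m/N}\big)_{m\le M}.$$

Call a sequence of matrices with unit-norm columns *admissible* if the following hold for some $\delta>0$.

- **(A1)** $\mu:=\max_{j\ne k}|G_{jk}|\le L^{-\delta}$.
- **(A2)** $\|\Psi\|^2\le L^{1+o(1)}/M$.
- **(A3)** Uniformly over complex $M\times M$ matrices $B$,
$$\sum_j\Big(\big|u_j^HBu_j-\operatorname{tr}B/M\big|^2+|u_j^HB\bar u_j|^2\Big)\le L^{o(1)}\|B\|_F^2 .$$

**Lemma 4.1.** *Suppose $L\le N\le L^{1+o(1)}$ and $M\le L^{1-\delta}$. The pilots are admissible in each of these cases.*

*(a) $Q(m)=a(m^2+bm)$ with $a\not\equiv0$ and $0\le b\le M$, and $M\ge N^{1/2+\delta}$.*

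*(b) $R\ge3$ is fixed, $M\ge N^{3/4}$, and $Q$ is nondegenerate. This means that, modulo $N$, $2Ra_Ra_{R-2}\not\equiv(R-1)a_{R-1}^2$ and $Ra_Rn+2a_{R-1}\not\equiv0$ for $2\le n\le2M$.*

*(c) The $p_m$ are independent and uniform, and $M\ge N^{1/2+\delta}$. Here admissibility holds with probability tending to one.*

All but a fraction $O(M/N)$ of the polynomials of degree $R$ are nondegenerate. The polynomials $m+\dots+m^R$ simulated in [1] fall under (a) or (b).

## 5. MAIN RESULTS

For $q>0$ define

$$\mathcal F(q)=\kappa^{-1}\,\mathbb E\min(1,q\gamma|Z|^2)+q-1-\log q .$$

Its minimizers lie in $(0,1]$. The first result is an elementary limit on all designs.

**Theorem 5.1.** *Under (1), every sequence of matrices with columns of norm at most one satisfies $\limsup I(h;y)/M\le\min\mathcal F$.*

The main result is that admissible designs reach this limit.

**Theorem 5.2.** *Assume the model of Section 2 and (1), and let $\Psi$ be admissible. Then*

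$$I(h;y)/M\to\min\mathcal F .$$

*If $\mathcal F$ has a unique minimizer $q_*$, then also*

$$\mathsf{mmse}\to\mathbb E\big[|Z|^2\,\mathbf 1\{q_*\gamma|Z|^2<1\}\big]=\frac\kappa\gamma\Big(\frac1{q_*}-1\Big).$$

For each $\kappa$, the minimizer is unique for all but countably many $\gamma$. Indeed, after the substitution $q'=q\gamma$, the function $\min\mathcal F-\log\gamma$ is a minimum of affine functions of $1/\gamma$, and two minimizers produce a kink.

**Corollary 5.3.** *In the setting of Theorem 5.2, let $|Z|=1$. Then $\mathsf{mmse}\to0$ if $\kappa\log(1+\gamma/\kappa)>1$, and $\mathsf{mmse}\to1$ if $\kappa\log(1+\gamma/\kappa)<1$.*

To see this, note that $\mathcal F$ is then the minimum of two strictly convex functions. Their minima are $1/\kappa$, attained at $q=1$, and $\log(1+\gamma/\kappa)$, attained at $q=\kappa/(\kappa+\gamma)$.

## 6. DISCUSSION

Theorem 5.2 says that the optimal receiver recovers the paths above one threshold and loses those below it. The lost paths act as noise, and raise the noise level by the factor $1/q_*$. For Rayleigh fading, the expectation in $\mathcal F$ equals $q\gamma(1-e^{-1/(q\gamma)})$.

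In Corollary 5.3, $S\Lambda$ is the entropy of the delays to leading order, and $M\log(1+\mathsf{SNR}/M)$ is the capacity of the pilot tones. Quadratic pilots therefore behave like a capacity-achieving code for the delays.

The guarantees are averages over the channel, and the delays lie on the sampling grid. We give no efficient algorithm for the optimal estimator. Optimality among all designs is asserted for mutual information, not for the MMSE.

## 7. CONCLUSIONS

For the random channels and polynomials treated here, replacing random pilots by polynomial ones costs nothing to leading order, and the choice of polynomial has no effect on the limit. The cases of off-grid delays and of fewer than $\sqrt L$ pilots remain open.

## 8. APPENDIX

Constants $C$ may depend on fixed parameters but not on $L$. We decrease $\delta$ so that (1) and (A1) hold with the same value.

### 8.1. Proof of Lemma 4.1

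In (a) and (b), Weil's bound gives (A1). Each tone has multiplicity at most $R$, so Parseval's identity gives (A2).

Let $n_*$ be the largest number of solutions $(m,m')$ of a congruence $p_m+p_{m'}\equiv t$, or of $p_m-p_{m'}\equiv t$ with $m\ne m'$. Extend the sum in (A3) to all $j<N$. By Parseval and Cauchy–Schwarz, it is at most $2n_*NM^{-2}\|B\|_F^2$. So it suffices to show $n_*\le N^{o(1)}M^2/N$.

In (a), the congruence fixes the residue of the nonzero integer $(m-m')(m+m'+b)$ or $(2m+b)^2+(2m'+b)^2$. This integer takes $O(M^2/N)$ values in that class. By the divisor bound, each value has $N^{o(1)}$ representations.

In (b), apply Bombieri's bound to the components of the curve $Q(x)\pm Q(y)=t$. Components not defined over $\mathbb F_N$ have $O(1)$ points, so only lines remain. Shift the variable by $x_0=-a_{R-1}/(Ra_R)$. The coefficient of degree $R-1$ then vanishes, and by nondegeneracy the coefficient of degree $R-2$ does not. Comparing these coefficients and the leading one shows that a line must be $y-x_0=\pm(x-x_0)$. One of these is the diagonal, which occurs only for differences. The other misses $[1,M]^2$ by nondegeneracy.

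In (c), Hoeffding's inequality gives (A1), and all multiplicities are at most $\log N$ with high probability. Expose the tones one at a time. Each creates a solution of a given congruence with conditional probability $O(M/N)$, and then creates $O(\log N)$ solutions. Chernoff's bound and a union bound over $t$ finish the proof. ∎

### 8.2. Normalization and identities

Multiply $y$ by $\sqrt{\mathsf{SNR}}$, and let $\nu$ be $\kappa^{-1}$ times the law of $\sqrt\gamma Z$. Then

$$\mathcal F(q)=\phi(q)+q-1-\log q,\qquad \phi(q)=\int\min(1,q|z|^2)\,d\nu .$$

We prove the theorems for every finite, rotation-invariant $\nu$ with finite moments.

From now on $S=M/\Lambda$. A path is a pair $\xi=(j,z)$, and $v_\xi=\sqrt\Lambda\,zu_j$. Let $\mathfrak n$ be $S/L$ times the product of counting measure and $\nu$. For $\theta\ge0$ and $s\ge1$, let $\Xi$ be Poisson with intensity $\theta\mathfrak n$, and put

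$$h=\sqrt\Lambda\sum_{(j,z)\in\Xi}ze_j,\qquad X=\Psi h,\qquad Y=X+w,\qquad w\sim\mathcal{CN}(0,sI).$$

The original problem is $\theta=s=1$. The error formula to be proved becomes $\mathsf{mmse}/M\to\int_{q_*|z|^2<1}|z|^2d\nu$.

Regard $\mathbb C^M$ as $\mathbb R^{2M}$, with $\langle a,b\rangle=\operatorname{Re}a^Hb$. For a real-linear operator $B$, let $B_{jk}$ be the $2\times2$ block $\zeta\mapsto u_j^HB(\zeta u_k)$. Splitting $B$ into its complex-linear and antilinear parts, (A3) gives, for symmetric $B$,

$$\sum_j\Big\|B_{jj}-\frac{\operatorname{tr}B}{2M}I\Big\|^2\le L^{o(1)}\|B\|_F^2 . \tag{2}$$

Taking $B=gg^T$, whose blocks have rank at most one, gives

$$\sum_j|u_j^Hg|^4\le L^{o(1)}\|g\|^4 . \tag{3}$$

Let $f$ be the density of $Y$, $V=-\log f$ and $\mathcal H=\mathbb EV(Y)$. Then $I(h;Y)=\mathcal H-M\log(\pi es)$. Define

$$\rho(y)=\tfrac12\nabla V(y)=\tfrac1s\mathbb E[w\mid Y=y],\qquad H(y)=\nabla\rho(y)=\tfrac1sI-\tfrac2{s^2}\operatorname{Cov}(w\mid Y=y)\preceq I,$$

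and $\bar q=\mathbb E\|\rho(Y)\|^2/M=\mathbb E\operatorname{tr}H(Y)/2M\in(0,1]$.

Put $r(y,\xi)=f(y-v_\xi)/f(y)$. By Mecke's formula, the posterior intensity of $\Xi$ given $Y=y$ is $\theta\,r(y,\cdot)\,\mathfrak n$. For paths $\xi,\xi'$ added to $\Xi$, set

$$F(\xi)=\frac{V(Y+v_\xi)-V(Y)}\Lambda=\frac{\log r(Y+v_\xi,\xi)}\Lambda,\qquad D(\xi)=\Lambda\,\mathbb EF(\xi),$$

$$\Delta(\xi,\xi')=V(Y+v_\xi+v_{\xi'})-V(Y+v_\xi)-V(Y+v_{\xi'})+V(Y).$$

The quantity $D(\xi)$ is a relative entropy. We have $\mathbb Ee^{-\Lambda F}=1$, and $H\preceq I$ gives $\Lambda F\le2\langle\rho(Y),v_\xi\rangle+\|v_\xi\|^2$. Hence

$$0\le D(\xi)\le\Lambda|z|^2,\qquad \mathbb EF(\xi)^2\le C(1+|z|^4). \tag{4}$$

De Bruijn's identities give

$$\partial_s\mathcal H=M\bar q,\qquad \partial_s\bar q=-\frac{\mathbb E\|H(Y)\|_F^2}{2M},\qquad \partial_sD(\xi)=-\mathbb E\|\rho(Y+v_\xi)-\rho(Y)\|^2. \tag{5}$$

From $\partial_\theta f=\int(f(\cdot-v_{\xi'})-f)\,\mathfrak n(d\xi')$ we get

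$$\partial_\theta\mathcal H=\int D\,d\mathfrak n,\qquad \partial_\theta D(\xi)=-\int\mathbb E\big[e^\Delta-1-\Delta\big]\,\mathfrak n(d\xi'). \tag{6}$$

In the last identity, differentiating the law of $Y$ gives the term $\Delta$. Differentiating $V$ gives $1-\mathbb E\,r(Y+v_\xi,\xi')$, which equals $1-\mathbb Ee^\Delta$ by a translation. The same computation shows that $\mathcal H$ is concave when the intensity is increased along any fixed measure.

**Lemma 8.1.** *Uniformly for bounded $\theta$, we have $\int_1^{s_1}\mathbb E\big|\operatorname{tr}H(Y)/2M-\bar q\big|\,ds\to0$ for every fixed $s_1$.*

*Proof.* Write $w=\sqrt s\,w_0$ and $\mathcal V(s)=V(X+\sqrt s\,w_0)$, where $V$ also depends on $s$. The heat equation gives

$$\mathcal V'=\tfrac12\operatorname{tr}H-\|\rho\|^2+\langle\rho,w_0\rangle/\sqrt s,$$

so $\mathbb E[\mathcal V'\mid Y]=\frac12\operatorname{tr}H$ and $\mathbb E|\mathcal V'|\le CM$.

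With $X'$ an independent copy of $X$,

$$\mathcal V=M\log(\pi s)-\log\mathbb E_{X'}\exp\big(-\|(X-X')/\sqrt s+w_0\|^2\big).$$

Thus $\mathcal V''$ is at most the posterior mean of $C(\|X-X'\|^2+\|w_0\|^2)$, whose expectation is $O(M)$. Together with the bound on $\mathcal V'$, this gives $\mathbb E\int|\mathcal V''|\,ds\le CM$ on bounded intervals.

The two Poincaré inequalities and (4) give $\operatorname{Var}\mathcal V\le CM\Lambda$. Comparing $\mathcal V'$ with a difference quotient of step $t$ yields

$$\int\mathbb E|\mathcal V'-\mathbb E\mathcal V'|\,ds\le C\big(\sqrt{M\Lambda}/t+tM\big).$$

Take $t=(\Lambda/M)^{1/4}$ and apply Jensen's inequality. ∎

Let $\mathcal G$ be the set of $y$ with $\mathbb E[e^{|u_j^Hw|^2/2s}\mid Y=y]\le L^{10}$ for all $j$. Markov's inequality gives $\Pr(Y\notin\mathcal G)\le2L^{-9}$.

**Lemma 8.2.** *Let $s$ be bounded, $y\in\mathcal G$, and $b=\sqrt\Lambda(\zeta u_j+\zeta'u_k)$ with $\zeta,\zeta'$ bounded. Then $|u_l^H\rho(y+b)|\le C\sqrt\Lambda$ and $\|H_{ll'}(y+b)\|\le C\Lambda$ for all $l,l'$.*

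*Proof.* The posterior at $y+b$ is the posterior at $y$ tilted by $e^{-2\langle y-X,b\rangle/s}$. By Jensen's inequality, the normalizing constant is at least $L^{-C}$. Also

$$2|\langle y-X,b\rangle|\le\tfrac16|u_j^H(y-X)|^2+\tfrac16|u_k^H(y-X)|^2+C\Lambda .$$

By Hölder's inequality, the tilted mean of $e^{|u_l^H(y-X)|^2/6s}$ is at most $L^C$. The tilted mean of $|u_l^H(y+b-X)|^2$ is therefore at most $C\Lambda$. ∎

### 8.3. Proof of Theorem 5.1

Fix $q$, and call a path strong if $q|z|^2\ge1$. Let $m$ be the $\nu$-mass of strong gains, and let $e_q$ be the integral of $|z|^2$ over the other gains.

The numbers of strong paths at the $L$ delays have total entropy $(m+o(1))M$. Given that there are $n$ strong paths and given their delays, their signal lies in $n$ dimensions and has mean energy $O(n\Lambda)$. It therefore carries at most $n\log(1+C\Lambda)$ further nats, which is $o(M)$ on average. Given the strong paths, the others carry at most $M\log(1+e_q)$ nats.

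Finally, $\log(1+e_q)\le qe_q+q-1-\log q$ and $m+qe_q=\phi(q)$. ∎

### 8.4. The Hessian at a hidden path

In this subsection and the next, $\nu$ is supported on the disc $|z|\le A+1$ and dominates a positive multiple of area measure there. A *probe* is a uniformly random $\xi=(j,z)$ with $z$ in that disc, independent of $(\Xi,w)$. Write $Y^+=Y+v_\xi$.

Call a sequence of parameters $(\theta,s)$ *regular* if $\theta\in[\theta_0,1]$ for a fixed $\theta_0>0$, $s$ is bounded, and

- **(R1)** $\mathbb E\|H(Y)\|_F^2=O(M)$;
- **(R2)** $\mathbb E\|\rho(Y^+)-\rho(Y)\|^2=O(\Lambda)$;
- **(R3)** $\mathbb E\int(e^{\Delta(\xi,\xi')}-1-\Delta(\xi,\xi'))\,\mathfrak n(d\xi')=O(\Lambda)$;
- **(R4)** $\mathbb E|\operatorname{tr}H(Y)/2M-\bar q|\to0$.

For $\varphi\ge0$, Mecke's formula gives

$$\mathbb E\,\varphi(\Xi+\delta_\xi,w,\xi)\le\frac CS\,\mathbb E\sum_{\xi'\in\Xi}\varphi(\Xi,w,\xi'). \tag{7}$$

Fix $\epsilon\in(0,1/3)$. Call $\xi$ *hidden* at $y$ if $r(y,\xi)\le e^{(1-\epsilon)\Lambda}$. The probe is hidden at $Y^+$ exactly when $F(\xi)\le1-\epsilon$. Let $\pi_k$ be the posterior mean number of hidden paths of $\Xi$ at delay $k$. Since $S/L\le e^{-\Lambda}$,

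$$\pi_k\le Ce^{-\epsilon\Lambda}. \tag{8}$$

**Lemma 8.3.** *Along a regular sequence, with $H$ evaluated at $Y^+$:*

*(a) $\mathbb E\big[\mathbf 1_{\rm hidden}\|H_{jj}-\bar qI\|\big]\to0$.*

*(b) For some $c>0$, $\Pr\big(\text{hidden and }\max_k\|H_{jk}\|\ge L^{-c}\big)\le L^{-c}$, where $k$ ranges over the delays of the paths of $\Xi$.*

*Proof.* By (2), (7) and (8), every symmetric operator $B(y)$ satisfies

$$\mathbb E\Big[\mathbf 1_{\rm hidden}\Big\|B_{jj}-\frac{\operatorname{tr}B}{2M}I\Big\|^2(Y^+)\Big]\le\frac{e^{-\epsilon\Lambda}L^{o(1)}}S\,\mathbb E\|B(Y)\|_F^2 . \tag{9}$$

Take $B=H$. By (7), (R1), (R4) and the concentration of $|\Xi|/S$, we have $\operatorname{tr}H(Y^+)/2M-\bar q\to0$ in mean. This proves (a).

For (b), put $T=L^{c_0}$, with $c_0$ small in terms of $\epsilon$ and $\delta$. Write $H=H^0+H^1$, where $H^1$ is the spectral part with eigenvalues below $-T$. Thus $\|H^0\|\le T$.

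*The large eigenvalues.* We have $|\operatorname{tr}H^1|\le\|H\|_F^2/T$. By (7), (9), (R1) and Markov's inequality, the probability that the probe is hidden and $\|H^1_{jj}\|\ge2T^{-1/2}$ is $O(T^{-1/2})$. Also $0\preceq-H^1\preceq I-H$, so Lemma 8.2 gives $\|H^1_{kk}\|\le C\Lambda$ when $Y\in\mathcal G$. Since $\|H^1_{jk}\|^2\le\|H^1_{jj}\|\|H^1_{kk}\|$, a hidden probe has $\max_k\|H^1_{jk}\|\le T^{-1/5}$ outside an event of probability $O(T^{-1/2})$.

*The remaining part.* We now work with $\Xi$ itself and evaluate $H^0$ at $Y$. Let $\mathcal R$ be the event that $|\Xi|\le C_0S$ and $\|\sum_{(k,z)\in\Xi}u_ku_k^H\|\le T$. By (A2) and the matrix Chernoff bound, it fails with superpolynomially small probability.

On $\mathcal R$, call a hidden path $\xi=(j,z)\in\Xi$ *linked* if another path, with delay $k$, has $\|H^0_{jk}\|\ge1/T$. Off $\mathcal R$ no path is linked. By (7), it suffices to show that the number $n$ of linked paths satisfies $\mathbb En\le S/T$.

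For each linked $\xi$, choose one such partner, and choose $a_\xi\in\{\pm u_j,\pm iu_j\}$ and $b_\xi\in\{u_k,iu_k\}$ with $\langle b_\xi,H^0a_\xi\rangle\ge1/2T$. On $\mathcal R$, no path is chosen more than $8T^5$ times. So for all $g$,

$$\sum_\xi\langle a_\xi,g\rangle^2\le T\|g\|^2,\qquad \sum_\xi\langle b_\xi,g\rangle^2\le8T^6\|g\|^2 .$$

Hence $\Phi=\sum_\xi b_\xi a_\xi^T$, and each of its subsums, has norm at most $T^4$.

Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $Y$, and let $\Phi'$ be the corresponding operator. Since $H^0$ is a function of $Y$,

$$\mathbb En\le2T^2\sqrt{2M}\,\big(\mathbb E\|\mathbb E[\Phi\mid Y]\|_F^2\big)^{1/2},\qquad \mathbb E\|\mathbb E[\Phi\mid Y]\|_F^2=\mathbb E\sum_\xi\langle b_\xi,\Phi'a_\xi\rangle . \tag{10}$$

We replace $\Phi'$ by an operator with a short description, using Maurey's sampling device. Keep each term of $\Phi'$ independently with probability $\eta=L^{-\delta/20}$, and let $\tilde\Phi$ be $\eta^{-1}$ times the sum of the kept terms. Its Shannon entropy is at most $C\eta S\log L$.

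Call $\xi$ *exceptional* if a hidden path of $\Xi'$ has the same delay. By (8), the expected number of exceptional paths is at most $\mathbb E\sum_k\pi_k^2\le CSe^{-\epsilon\Lambda}$. For every other $\xi$, the sampling variance of $\langle b_\xi,\tilde\Phi a_\xi\rangle$ is at most $8T^6\mu^2/\eta$.

Draw an arrow $j\to k$ when $\|\tilde\Phi_{kj}\|\ge\eta$. By (3) and $\|\tilde\Phi\|\le T^4/\eta$, each $k$ receives at most $d=T^{17}\eta^{-8}$ arrows. Let $n_1$ count the paths of $\Xi$ with an arrow to another path of $\Xi$, with $n_1=0$ off $\mathcal R$. Color the paths red or blue by fair coins, and let $n_2$ be the same count for red paths with an arrow to a blue path. Then $\mathbb En_1\le4\mathbb En_2$.

For a *fixed* set of arrows, condition on the blue paths. Then $n_2$ is dominated by a Poisson variable of mean $CdS^2/L\le\eta S$, so $\mathbb Ee^{n_2}\le e^{2\eta S}$. For the actual arrows, the Donsker–Varadhan inequality therefore bounds $\mathbb En_2$ by $2\eta S$ plus the entropy of $\tilde\Phi$. Thus $\mathbb En_1\le C\eta S\log L$.

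A linked path not counted by $n_1$ has $|\langle b_\xi,\tilde\Phi a_\xi\rangle|\le\eta$. For the counted and the exceptional paths, use $\|\Phi'\|\le T^4$. The last expectation in (10) is then at most

$$CS\big[\eta+T^3\mu\eta^{-1/2}+T^4(\eta\log L+e^{-\epsilon\Lambda})\big]\le ST^{-7}.$$

Hence $\mathbb En\le C\sqrt{MS}\,T^{-3/2}\le S/T$. Take $c=c_0/6$. ∎

### 8.5. The information carried by one path

The next lemma says that a function with high total frequency is small unless it varies quickly. Its proof uses Ledoux's semigroup argument for pseudo-Poincaré inequalities; see [22].

**Lemma 8.4.** *Let $0<\beta\le1$, and let $J\ge\beta^{-2}$ be an integer. Let $W$ be a function of finitely many independent uniform angles, with $|W|\le1$. Suppose that adding $\psi$ to all the angles multiplies $W$ by $e^{iJ\psi}$. Let $\partial_lW$ be the change in $W$ when $\tau$ is added to angle $l$, with $\tau$ uniform on $[-\beta,\beta]$. Then for an absolute $c_1>0$ and every $t>0$,*

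$$\mathbb E|W|\le e^{-c_1t}+\sqrt t\;\mathbb E\Big(\sum_l\mathbb E_\tau|\partial_lW|^2\Big)^{1/2}.$$

*Proof.* Let $P_t$ have generator $\sum_l\mathbb E_\tau\partial_l$, and let $\Gamma(W)=\frac12\sum_l\mathbb E_\tau|\partial_lW|^2$. A character with frequencies $(n_l)$ decays at rate

$$\sum_l\Big(1-\frac{\sin\beta n_l}{\beta n_l}\Big)\ge c_1\sum_l\min(\beta^2n_l^2,1).$$

This is at least $c_1$ when $\sum n_l=J$. So $\|P_tW\|_2\le e^{-c_1t}$.

Translation invariance and Jensen's inequality give $\Gamma(P_tg)\le P_t\Gamma(g)$. For $|g|\le1$ it follows that

$$2t\,\Gamma(P_tg)\le2\int_0^tP_u\Gamma(P_{t-u}g)\,du=P_t|g|^2-|P_tg|^2\le1 .$$

Therefore

$$|\mathbb E\,\bar g\,(W-P_tW)|\le\int_0^t\mathbb E\sqrt{\Gamma(P_ug)\Gamma(W)}\,du\le\sqrt{2t}\;\mathbb E\sqrt{\Gamma(W)} .$$

Take the supremum over $g$. ∎

**Proposition 8.5.** *Along a regular sequence, uniformly for $|z|\le A$,*

$$\frac1L\sum_jD(j,z)\ge\Lambda\big(\min(1,\bar q|z|^2)-o(1)\big).$$

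*Proof.* Let $j$ be uniform, and let $z$ be uniform on $|z|\le A$. Write $F(z)=F(j,z)$. Viewing gradients as complex numbers, put

$$U(z)=\tfrac12\nabla F(z)-\bar qz=\Lambda^{-1/2}u_j^H\rho(Y+v_{(j,z)})-\bar qz .$$

The derivative of $U$ in $z$ is $H_{jj}-\bar qI$. Its derivative in the phase of a path $(k,z')\in\Xi$ is $H_{jk}(iz')$.

Let $\chi$ be the continuous function that equals $1$ below $1-3\epsilon$, equals $0$ above $1-2\epsilon$, and is linear in between. The main step is to prove that

$$\chi(F(z))\,U(z)\to0\quad\text{in probability.} \tag{11}$$

*Step 1: smoothing.* When $Y\in\mathcal G$, Lemma 8.2 shows that $F$ is $C$-Lipschitz in $z$ and in the phase of any one path. So there is a fixed $\lambda\in(0,1/2)$ such that the following holds for all small $\beta$.

$(*)$ If $Y\in\mathcal G$ and $\chi(F(z))>0$, then the probe stays hidden when $z$ moves by at most $2\lambda$ and one path is rotated by at most $\beta$.

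Let $U_*$ be the convolution of $U$ with a smooth radial probability density supported in radius $\lambda$. By $(*)$ and Lemma 8.3(a), integrated along segments, $\chi(F)(U-U_*)\to0$ in probability. So it suffices to prove (11) for $U_*$.

Integration by parts shows that any change of $\Xi$ or $w$ changes $U_*(z)$ by at most $C$ times the integral, over $|z'-z|\le\lambda$, of the absolute change in $F(z')$.

*Step 2: a function of high total frequency.* Fix a small $\beta$ and an integer $J\ge\beta^{-2}$. Put

$$W=\chi(F(z))\,\min(1,|U_*|)\,(U_*/|U_*|)^J,\qquad \bar W=\mathbb E_wW,$$

with $W=0$ when $U_*=0$. The dependence on $U_*$ is $J$-Lipschitz. The gradient of $F(z')$ in $w$ is $2(\rho(Y+v_{(j,z')})-\rho(Y))/\Lambda$. So the Gaussian Poincaré inequality and (R2) give $\mathbb E|W-\bar W|^2=O(1/\Lambda)$.

Condition on everything except the phases of the paths. Index these by $l\ge1$, and index the phase of $z$ by $l=0$. The density $f$ and the law of $w$ are invariant under a global phase rotation, so $\bar W$ satisfies the hypothesis of Lemma 8.4. Moreover $|\partial_l\bar W|\le x_l+2Jy_l$, where

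$$x_l=\mathbb E_w|\partial_l\chi(F(z))|,\qquad y_l=\mathbb E_w\big[\chi(F(z))\min(1,|\partial_lU_*|)\big].$$

*Step 3: each increment is small.* The Lipschitz bound gives

$$\sup_{l,\tau}x_l\le C\beta+\Pr\nolimits_w(Y\notin\mathcal G).$$

By $(*)$ and Lemma 8.3(a), $\mathbb E\sup_\tau y_0\to0$.

For $l\ge1$, let $\Theta_{z'}(y)$ be the indicator that $(j,z')$ is hidden at $y$ and that $\max_k\|H_{jk}(y)\|\ge L^{-c}$, with $k$ as in Lemma 8.3(b). Integrate the derivative of $U$ along the rotation, using $(*)$ and Lemma 8.2. This gives

$$y_l\le\Pr\nolimits_w(Y\notin\mathcal G)+CL^{-c}+C\Lambda\int_{|z'-z|\le\lambda}\sup_b\,\mathbb E_w\Theta_{z'}(Y+b+v_{(j,z')})\,dz',$$

where the supremum is over $\|b\|^2\le(A+1)^2\beta^2\Lambda$. A Gaussian change of measure and Cauchy–Schwarz give

$$\mathbb E_w\Theta_{z'}(Y+b+v)\le e^{\|b\|^2}\big(\mathbb E_w\Theta_{z'}(Y+v)\big)^{1/2}.$$

Take $(A+1)^2\beta^2<c/4$. Lemma 8.3(b) then yields $\mathbb E\sup_{l,\tau}y_l\to0$.

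*Step 4: summing the increments.* Let $\omega(x)=\sqrt{1+x^2}-1$. This function is convex and satisfies

$$x^2\le(2+|x|)\,\omega(x),\qquad \omega(x)\le C(e^x-1-x).$$

When path $l$ is rotated, $\Lambda\,\partial_lF(z')$ is a difference of two values of $\Delta$, both computed with that path removed from $\Xi$. By Mecke's formula, rotation invariance and (R3),

$$\mathbb E\sum_{l\ge1}\mathbb E_\tau\,\omega(\Lambda\,\partial_lF(z'))\le C\Lambda$$

for a uniform probe gain $z'$. By Step 1 and Jensen's inequality, the same bound holds with $x_l$ or $y_l$ in place of $\partial_lF(z')$. Cauchy–Schwarz now gives

$$\mathbb E\Big(\sum_{l\ge1}\mathbb E_\tau x_l^2\Big)^{1/2}\le C\Big(\frac2\Lambda+\mathbb E\sup_{l,\tau}x_l\Big)^{1/2},$$

and likewise for $y_l$. The constant does not depend on $\beta$ or $J$.

Lemma 8.4 and Step 3 therefore give

$$\limsup\mathbb E|W|\le e^{-c_1t}+C\sqrt{t\beta}.$$

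The modulus $|W|$ does not depend on $\beta$ or $J$. Let $\beta\to0$ and then $t\to\infty$. This proves (11).

*Step 5: integrating along a ray.* The function $U$ is bounded when $Y\in\mathcal G$. By (11) and rotation invariance,

$$E:=\int_0^A\chi(F(t))\,|U(t)|\,dt\to0\quad\text{in probability.}$$

On the positive real axis, $F(0)=0$ and $F'(t)=2\bar qt+2\operatorname{Re}U(t)$. Fix $a\le A$. If $F<1-3\epsilon$ throughout $[0,a]$, then $F(a)\ge\bar qa^2-2E$. Otherwise, integrate from the last point of $[0,a]$ at which $F\ge1-3\epsilon$, to get $F(a)\ge1-3\epsilon-2E$.

Take expectations, using (4) for uniform integrability, and let $\epsilon\to0$. ∎

### 8.6. Proof of Theorem 5.2: mutual information

The upper bound is Theorem 5.1. For the lower bound, deleting paths can only decrease $\mathcal H$. So we may restrict $\nu$ to $|z|\le A$ and let $A\to\infty$ at the end. Let $\phi$ refer to this restricted measure.

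Next add $\epsilon_0$ times area measure on $|z|\le A+1$. By (4) and (6), this increases $\mathcal H$ by at most $C\epsilon_0M$, and $\epsilon_0$ is arbitrary. We are now in the setting of Section 8.4.

Consider the rectangle $0\le\theta\le1$, $1\le s\le s_1$. By (4)–(6), the left sides of (R1), (R2) and (R3) have integrals over it of order $M$, $\Lambda$ and $\Lambda$. Lemma 8.1 handles (R4). By Markov's inequality, all four conditions hold uniformly outside a set of arbitrarily small area. Proposition 8.5 and (6) then give

$$\partial_\theta\mathcal H/M\ge\phi(\bar q)-\mathrm{err}(\theta,s),\qquad \mathrm{err}\ge0,\qquad \iint\mathrm{err}\to0 . \tag{12}$$

Fix $\epsilon\in(0,1)$. Choose a smooth, concave, nondecreasing $\tilde\phi$ within $\epsilon$ of $\phi$ on $[0,1]$, and take $s_1=2+\tilde\phi'(0)$. For $s_0\in[1,1+\epsilon]$, solve backward from $\theta=1$ the equation

$$s'(\theta)=-\tilde\phi'\big(\bar q(\theta,s(\theta))\big),\qquad s(1)=s_0 .$$

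The solution stays in $[1,s_1]$. Since $\bar q$ decreases in $s$, we have $\partial s(\theta)/\partial s_0\ge1$. So by (12), for some $s_0$ the integral of $\mathrm{err}$ along the solution tends to zero.

Put $q_0=1/s(0)$. Along this solution, (5), (12) and concavity give

$$\frac d{d\theta}\frac{\mathcal H}M\ge\tilde\phi(\bar q)-\bar q\,\tilde\phi'(\bar q)-\epsilon-\mathrm{err}\ge\tilde\phi(q_0)+q_0s'(\theta)-\epsilon-\mathrm{err}.$$

At $\theta=0$ we have $\mathcal H/M=\log(\pi e/q_0)$. Integrating,

$$\mathcal H(1,s_0)/M-\log(\pi e)\ge\phi(q_0)+q_0s_0-1-\log q_0-2\epsilon-o(1).$$

Finally, $\mathcal H(1,s_0)\le\mathcal H(1,1)+\epsilon M$ and $s_0\ge1$. Let $\epsilon\to0$. ∎

### 8.7. Proof of Theorem 5.2: mean squared error

Let $\nu$ be general again, and let $q_*$ be the unique minimizer. A concave kink cannot occur at a minimum. So $\nu$ has no mass on the circle $q_*|z|^2=1$, and

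$$e_*:=\int_{q_*|z|^2<1}|z|^2\,d\nu=\frac1{q_*}-1 .$$

We also need the row sums of $G$. Let $B_0=\Psi\Psi^H-(L/M)I$. Then $\|B_0\|_F^2=\sum_ju_j^HB_0u_j$, so (A3) and Cauchy–Schwarz give $\|B_0\|_F^2\le L^{1+o(1)}$. A second application of (A3) shows that

$$\sum_k|G_{jk}|^2=(1+o(1))\,L/M \tag{13}$$

on average over $j$, and for all but $o(L)$ values of $j$.

*Lower bound.* Assume $e_*>0$. Reveal the paths with $q_*|z|^2>1$ to the receiver. This cannot increase the error, and it replaces $\nu$ by its restriction to $q_*|z|^2<1$. The deleted part of $\phi$ is maximal at $q_*$, so $q_*$ remains the unique minimizer.

In this model the limit of $\mathcal H/M$ is differentiable in $\theta$ at $1$, with derivative $q_*e_*$. Draw $\xi$ from the normalized measure $\mathfrak n$. By concavity in $\theta$ and (6),

$$\mathbb E\big[F(\xi)-q_*|z|^2\big]\to0 . \tag{14}$$

Fix $z\ne0$ and $0<t<|z|$, and let

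$$\mathcal A=\{y:\langle(z/|z|)u_j,y\rangle\ge t\sqrt\Lambda\}.$$

Take $j$ as in (13). There is no path at delay $j$, except with probability $O(S/L)$. The other paths and the noise give $\langle(z/|z|)u_j,Y\rangle$ variance $(1+o(1))/2q_*$, and each path contributes at most $C\mu\sqrt\Lambda$. Hence $\Pr(Y+v_\xi\in\mathcal A)\to1$. Since $q_*t^2<1$, Bernstein's inequality gives

$$\Pr(Y\in\mathcal A)\le e^{-(q_*t^2-o(1))\Lambda}.$$

The likelihood ratio of $Y+v_\xi$ to $Y$ is $r$, so

$$\Pr\big(F\le q_*t^2-\epsilon,\ Y+v_\xi\in\mathcal A\big)\le e^{(q_*t^2-\epsilon)\Lambda}\Pr(Y\in\mathcal A)\to0 .$$

Together with (4) and (14), this shows that $F-q_*|z|^2\to0$ in probability.

Let $h'$ be the part of $h$ due to hidden paths. Paths with $q_*|z|^2\le1-2\epsilon$ are hidden with probability tending to one, and paths sharing a delay have total mean energy $o(M)$. Hence

$$\mathbb E\|h-h'\|^2\le M\int_{q_*|z|^2>1-2\epsilon}|z|^2\,d\nu+o(M).$$

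By (8), $\mathbb E\|\mathbb E[h'\mid Y]\|^2\le C\Lambda\,\mathbb E\sum_k\pi_k^2=o(M)$. Letting $\epsilon\to0$ gives $\mathbb E\|\mathbb E[h\mid Y]\|^2=o(M)$. So the error is at least $Me_*-o(M)$.

*Upper bound.* Return to the full measure $\nu$. Let $\mathcal B$ be a closed bounded annulus inside $\{q_*|z|^2>1\}$ with $\nu(\mathcal B)>0$. If there is none, the estimate zero already has error $Me_*$. Put

$$K(\theta,s)=\frac1M\int_{z\in\mathcal B}D\,d\mathfrak n .$$

This is the derivative of $\mathcal H/M$ with respect to the intensity on $\mathcal B$. By (5) and (6), it decreases in both $\theta$ and $s$.

Section 8.6 applies, after rescaling, to every perturbed measure and noise level. Removing all paths in $\mathcal B$ lowers $\min\mathcal F$ by at most $\nu(\mathcal B)$. So concavity gives $K(1,1)\le\nu(\mathcal B)+o(1)$.

For small $\epsilon$, start at $\theta=s=1+\epsilon$ and add $\epsilon\nu|_{\mathcal B}$ to the intensity. The new minimizers are close to $q_*$, so they satisfy $q|z|^2\ge1$ on $\mathcal B$. The minimum therefore rises by at least $\epsilon\nu(\mathcal B)$, and concavity gives $K(1+\epsilon,1+\epsilon)\ge\nu(\mathcal B)-o(1)$.

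Consequently, at some point $\theta=s\in[1,1+\epsilon]$, both partial derivatives of $K$ tend to zero. We work at that point. Increasing $\theta$ or $s$ cannot decrease the error.

Draw $\xi=(j,z)$ from the normalized restriction of $\mathfrak n$ to $\mathcal B$. Put $Y^+=Y+v_\xi$, $r_0=r(Y,\cdot)$ and $r_1=r(Y^+,\cdot)$. A translation shows that

$$\mathbb E(\sqrt{r_1}-\sqrt{r_0})^2=\mathbb E(e^{\Delta/2}-1)^2\le\mathbb E(e^\Delta-1-\Delta).$$

By (5) and (6), we obtain

$$\mathbb E\|\rho(Y^+)-\rho(Y)\|^2=o(\Lambda),\qquad \mathbb E\int(\sqrt{r_1}-\sqrt{r_0})^2\,d\mathfrak n=o(\Lambda). \tag{15}$$

Let $\hat h(y)=\mathbb E[h\mid Y=y]$ and $d=\hat h(Y^+)-\hat h(Y)$. Since $s\rho(y)=y-\Psi\hat h(y)$,

$$d_j=\sqrt\Lambda\,z-s\,u_j^H\big(\rho(Y^+)-\rho(Y)\big)-\sum_{k\ne j}G_{jk}d_k . \tag{16}$$

The last sum has modulus at most $\theta\sqrt\Lambda\int_{k\ne j}|z'|\,|G_{jk}|\,|r_1-r_0|\,\mathfrak n(d(k,z'))$. We show that this integral tends to zero in mean.

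The range $|z'|>L^{\delta/2}$ is negligible. This follows from Mecke's formula and Cauchy–Schwarz, because $\nu$ has all moments. On the remaining range, use

$$|r_1-r_0|\le2\sqrt{r_0}\,|\sqrt{r_1}-\sqrt{r_0}|+(\sqrt{r_1}-\sqrt{r_0})^2 .$$

By $\mathbb Er_0=1$, (13), (15) and Cauchy–Schwarz, the first term contributes $O(\sqrt{S/M})\,o(\sqrt\Lambda)=o(1)$. By (A1) and (15), the second contributes at most $L^{-\delta/2}o(\Lambda)=o(1)$.

Also $\mathbb E|\hat h_j(Y)|\le C\sqrt\Lambda\,S/L$. So (15) and (16) give

$$\mathbb E\big|\hat h_j(Y^+)-\sqrt\Lambda\,z\big|=o(\sqrt\Lambda).$$

Let $h_{\mathcal B}$ be the part of $h$ with gains in $\mathcal B$. Mecke's formula now gives $\mathbb E\langle h_{\mathcal B},\hat h\rangle=\mathbb E\|h_{\mathcal B}\|^2-o(M)$. Hence $\mathbb E\|\hat h\|^2\ge\mathbb E\|h_{\mathcal B}\|^2-o(M)$, and the error satisfies

$$\mathbb E\|h\|^2-\mathbb E\|\hat h\|^2\le(1+\epsilon)M\int_{\mathcal B^c}|z|^2\,d\nu+o(M).$$

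Let $\epsilon\to0$, and let $\mathcal B$ exhaust $\{q_*|z|^2>1\}$. ∎
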